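# Rounds of Adaptivity for Metric Min-Sum k-Clustering: A Threshold at Factor Two

Claude

*Autonomous unpublished manuscript*

## Abstract

In *metric min-sum $k$-clustering*, $n$ points are to be split into $k$ clusters so that the total distance inside clusters is as small as possible. The adaptive sampling algorithm of Czumaj and Sohler finds a $(4+\epsilon)$-approximation after reading $\widetilde O(nk)$ distances. We ask how far the factor, the number of queries and the adaptivity can be reduced together. Algorithms are randomized and ask their queries in rounds. Computation between rounds is free.

The main result is a lower bound. For fixed $\alpha<2$, large $k$ and $n\ge k^3$, every $r$-round $\alpha$-approximation needs $\Omega(nk\log^{(r)}k)$ queries, even if all distances are $1$ or $2$. Here $\log^{(r)}$ is the $r$-fold logarithm.

Two algorithms complement this bound. A $(2+\epsilon)$-approximation takes three rounds and $O(nk)$ queries. If $n$ is at least a fixed power of $k$, a $(1+\epsilon)$-approximation takes $O(nk\log^{(r)}k)$ queries in $r+2$ rounds, or in $r$ rounds when the aspect ratio is bounded. In this range, and for large $k$, the optimal budget of $\Theta(nk)$ queries therefore requires exactly three rounds for every factor above $2$, and $\log^*k\pm O(1)$ rounds for every factor strictly between $1$ and $2$.

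## 1 Introduction

A metric on $n$ points has about $n^2$ distances, and each may be expensive to obtain. Sublinear clustering algorithms read only a small fraction of them. For the min-sum objective it is hard to know in advance which ones matter. Clusters can differ greatly in size and density, and a handful of outliers can deserve a cluster of their own.

Czumaj and Sohler [6] overcome this by *adaptive* sampling, in which earlier answers determine which distances are read next. Adaptivity has a cost of its own, since dependent queries cannot be issued in parallel. We study how many batches of queries are needed for a given approximation factor and a given total number of queries.

### 1.1 Related work

Guttmann-Beck and Hassin [11] obtained a $2$-approximation in time $n^{O(k)}$, and Fernandez de la Vega et al. [9] an approximation scheme for fixed $k$. For arbitrary $k$, polylogarithmic factors are achieved in polynomial time in [2, 4].

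**Sublinear algorithms for min-sum clustering.** Indyk [13] gave a sublinear-time approximation scheme for $k=2$. The algorithm of [6] achieves $4+\epsilon$ with $\widetilde O(nk)$ queries. Karthik et al. [15] recently achieved $1+\epsilon$ in time $n^{1+o(1)}2^{2^{O(k\log(k/\epsilon))}}$. Dallal and Krauthgamer [7] construct $(1+\epsilon)$-coresets in doubling metrics. Lower bounds of $\Omega(nk)$ queries are standard for metric clustering [3, 18]. We know of no earlier study of rounds for the min-sum objective.

**Rounds in other query problems.** Black, Mazumdar and Saha [5] determined the deterministic trade-off between rounds and queries for learning a partition from same-cluster queries. Their bounds for one and two rounds are $n^2$ and $n^{4/3}k^{2/3}$. Agarwal et al. [1] showed that finding the most biased of $k$ coins in $r$ rounds takes $\Theta(k\log^{(r)}k)$ tosses, for constant $r$ and constant gap.

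### 1.2 New contributions

The table gives the number of queries needed for an $\alpha$-approximation. Here $\alpha$ and $\Delta\ge2$ are constants, $k$ is large in terms of $\alpha$, and $n\ge k^{c}$ for an absolute constant $c$. The hidden constants do not depend on $r$.

| Rounds | $\alpha>2$ | $1<\alpha<2$ | $1<\alpha<2$, distances in $[1,\Delta]$ |
|---|---|---|---|
| $1$ | $\Theta(n^2)$ | $\Theta(n^2)$ | $\Theta(nk\log k)$ |
| $2$ | $\Theta(n^{4/3}k^{2/3})$ | $\Theta(n^{4/3}k^{2/3})$ | $\Theta(nk\log\log k)$ |
| $r\ge3$ | $\Theta(nk)$ | $\Omega\big(nk\sqrt{\log^{(r-1)}k}\big)$ and $O(nk\log^{(r-2)}k)$ | $\Theta(nk\log^{(r)}k)$ |

Our first result is the lower bound for $\alpha<2$ (Theorem 3). With $O(nk)$ queries, no constant number of rounds achieves such a factor.

Our second result shows that $2$ is the exact threshold (Theorem 6). For all $n\ge k$, three rounds and $O(nk)$ queries give a $(2+\epsilon)$-approximation. This halves the factor of [6] and removes the logarithms from its query bound.

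Our third result is a $(1+\epsilon)$-approximation that matches the lower bound for every $r$ when the aspect ratio is bounded (Theorem 12). In general metrics it comes within one round: for fixed $r$ and growing $k$, a budget of $\Theta(nk\log^{(r)}k)$ queries requires either $r+1$ or $r+2$ rounds.

We leave open this last round and the case $\alpha=2$. Our algorithms use exhaustive search between rounds, so we claim no improvement in running time.

### 1.3 Comparison with related techniques

**Planted partitions and coins.** The hard instance is a planted partition with one-sided noise, as in clustering with noisy queries [17]. We show that beating the factor $2$ forces a typical point to solve a coin problem of the kind studied in [1]. We give a short analysis of that problem which is uniform in $r$ and tracks the first round separately. The lower bounds that hold for every factor (Theorem 4) concern same-cluster queries only. We prove them for completeness and claim no novelty for them.

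**Sampling and reclustering.** Our algorithms cluster a sample and then inspect the points farthest from it, following Indyk's $k$-median algorithm [12]. We apply this to the metric $\sqrt d$. The uncertainty left in $d(p,q)$ is then bounded by a product of two weights, whatever the cluster sizes are. Kernels, and the grouping of points by anchor and distance, are adapted from [6].

**Greedy extension.** Extending a solution greedily in phases is a standard method for dense problems [10, 16]. We simulate all phases on a sample, so that the remaining points can choose their clusters in parallel. Each point does so by an elimination procedure modeled on [1, 8, 14].

## 2 Preliminaries

Let $(P,d)$ be a metric space with $n\ge k$ points, and let $\mathit{cost}(C)=\sum_{p,q\in C}d(p,q)$, summed over ordered pairs. A *clustering* is a partition of $P$ into $k$ possibly empty sets, and its cost is the sum of their costs. Fix an optimal clustering $C_1^*,\dots,C_k^*$, of cost $\mathit{Opt}$. For weights $w$ on $P$, write $w(C)=\sum_{p\in C}w_p$.

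In each *round*, an algorithm chooses a set of pairs, using its random bits and all earlier answers, and receives their distances. It is an *$\alpha$-approximation* if on every input it outputs a clustering of cost at most $\alpha\mathit{Opt}$ with probability at least $2/3$. Query bounds are worst-case.

Put $\log^{(0)}k=k$ and $\log^{(r)}k=\max\{1,\log_2\log^{(r-1)}k\}$. The least $r$ with $\log^{(r)}k=1$ is $\log^*k$.

For every point $c$, the triangle inequality gives $\mathit{cost}(C)\le2|C|\sum_{p\in C}d(p,c)$. By averaging and Cauchy–Schwarz, every nonempty $C$ contains a *center* $c$ with
$$|C|\sum_{p\in C}d(p,c)\le \mathit{cost}(C),\qquad \sum_{p\in C}\sqrt{d(p,c)}\le\sqrt{\mathit{cost}(C)}.\tag{1}$$
For nonempty $X\subseteq P$, let $\Psi(X)$ be the minimum of $\sum_{p\in X}\sqrt{d(p,S)}$ over sets $S\subseteq X$ of at most $k$ points. By (1),
$$\Psi(X)^2\le k\sum_i \mathit{cost}(C_i^*\cap X).\tag{2}$$

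## 3 Lower bounds

### 3.1 A game with coins

There are $K$ coins, one of which is chosen uniformly at random to be special. The special coin always shows heads. Each toss of another coin shows heads independently with probability $\rho$. A player tosses coins in $r$ rounds and then tries to name the special one.

**Lemma 1** *Suppose that the player always makes at most $KB$ tosses in total, and at most $KB_1$ in the first round, where $B,B_1>0$.*

*(a) The success probability is at most $B+1/K$.*

*(b) Let $\rho,\gamma>0$, $t_1=2B_1/\gamma$, and $t_j=2^jB\rho^{-t_{j-1}}/\gamma$ for $j\ge2$. The success probability is at most $\gamma+\rho^{-t_r}/K$.*

**Proof:** We may assume that the player is deterministic. Let $\mathbf{Pr}_i$ be the law of the game when coin $i$ is special, and $\mathbf{Pr}_0$ the law when no coin is.

The two laws agree until coin $i$ is first tossed. Hence
$$\mathbf{Pr}_i[\text{output }i]\le\mathbf{Pr}_0[i\text{ is tossed}]+\mathbf{Pr}_0[\text{output }i].$$
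Averaging over $i$ gives (a).

For (b), let $N_i^j$ count the tosses of coin $i$ in the first $j$ rounds, and put $t_0=0$. A transcript with $N$ tosses of coin $i$ is at most $\rho^{-N}$ times as likely under $\mathbf{Pr}_i$ as under $\mathbf{Pr}_0$. Since $N_i^j$ is determined by the transcript of the first $j-1$ rounds,
$$\frac1K\sum_i\mathbf{Pr}_i\big[N_i^{j-1}\le t_{j-1},\ N_i^j>t_j\big]\le\frac{\rho^{-t_{j-1}}}K\,\mathbf E_0\big|\{i:N_i^j>t_j\}\big|\le\gamma2^{-j}.$$
The last step holds because the set has at most $KB/t_j$ elements, and at most $KB_1/t_1$ when $j=1$.

So the special coin is tossed more than $t_r$ times with probability at most $\gamma$. The probability of succeeding otherwise is at most $K^{-1}\rho^{-t_r}\sum_i\mathbf{Pr}_0[\text{output }i]=\rho^{-t_r}/K$. □

### 3.2 Factors below two

Fix $1\le\alpha<2$ and set $\rho=(2-\alpha)/16$. Let $k$ be large in terms of $\alpha$, let $K=k-1$, and let $k^2\le m\le n$.

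Choose $m$ *active* points uniformly at random, and give them independent uniform labels from $[K]$. Define the distances as follows.

- Two active points with the same label are at distance $1$.
- Two active points with different labels are, independently, at distance $1$ with probability $\rho$ and at distance $2$ otherwise.
- Inactive points are at distance $n^{-2}$ from each other and at distance $2$ from the active points.

This is always a metric. Given a clustering, the *guess* for an active point is the label of a uniformly random other active point of its cluster. It is arbitrary if there is no such point.

**Lemma 2** *Run an $\alpha$-approximation on this metric. The guess for a uniformly random active point is correct with probability at least $8\rho^2$.*

**Proof:** For a $k$-partition of the active points, let $N$ count the ordered pairs of distinct points in a common part. Then
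$$N\ge m^2/k-m\ge(1-\rho)m^2/k.$$
By a Chernoff bound, the probability that more than $2\rho N$ of these pairs have different labels and distance $1$ is at most $e^{-\rho N/6}\le e^{-\rho mk/12}$. There are at most $k^m$ partitions. So, with probability at least $5/6$, this happens for none of them, and also every label occurs at most $(1+\rho)m/K$ times.

With probability at least $1/2$, these events hold and the algorithm succeeds. Assume so. Clustering by label, with one more cluster for the inactive points, shows that $\mathit{Opt}\le(1+2\rho)m^2/k$.

Restrict the output to the active points. Let $c_p$ count the other points in the cluster of $p$, and let $s_p$ count those among them with the label of $p$. Then $N=\sum_pc_p\le\alpha\mathit{Opt}\le2m^2/k$, and
$$(2-2\rho)N-\sum_ps_p\le\alpha(1+2\rho)m^2/k.$$
Therefore $\sum_ps_p\ge(2-\alpha-8\rho)m^2/k=8\rho m^2/k$. As $s_p\le2m/k$, Cauchy–Schwarz gives
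$$\sum_{p:\,c_p>0}\frac{s_p}{c_p}\ge\frac{(\sum_ps_p)^2}{\sum_ps_pc_p}\ge16\rho^2m .$$
The left side divided by $m$ is a lower bound on the probability of a correct guess. □

**Theorem 3** *For every $\alpha\in[1,2)$ there are $c_\alpha>0$ and $k_\alpha$ such that the following holds for all $k\ge k_\alpha$, $n\ge k^3$ and $r\ge1$.*

*(i) An $r$-round $\alpha$-approximation needs at least $c_\alpha nk\log^{(r)}k$ queries, even if all distances are $1$ or $2$.*

*(ii) In general metrics and for $r\ge2$, it needs at least $c_\alpha nk\sqrt{\log^{(r-1)}k}$ queries.*

*In particular, an $\alpha$-approximation with $O(nk)$ queries has at least $\log^*k-O(1)$ rounds.*

**Proof:** We turn an algorithm with $Q$ queries into a player. The player draws the active set, a uniformly random active point $p$, the labels of the other active points, and all distances not involving $p$. The label of $p$ is the special coin. The first query to a pair $\{p,q\}$ with $q$ active is answered by tossing the coin given by the label of $q$, where heads means distance $1$. This reproduces the distribution above. The player outputs the guess for $p$.

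The expected number of tosses is at most $2Q/m$. First-round queries are independent of the active set, so the expected number of first-round tosses is at most $2Qm/n^2$. Put $\gamma=2\rho^2$, and let the player give up rather than exceed either bound by a factor $1/\gamma$. By Lemma 2 and Markov's inequality, it succeeds with probability at least $2\gamma$. It obeys the budgets
$$B=\frac{2Q}{\gamma mK},\qquad B_1=\frac{2Qm}{\gamma n^2K}.$$
With $m=n$, Lemma 1(a) already gives $Q=\Omega(nk)$.

Let $L_j=\log^{(r+1-j)}k$. Put $s=1$ for (i) and $s=2$ for (ii), so that the claim is $Q=\Omega(nkL_s^{1/s})$. We may assume $L_s\ge32$. Then $L_{j+1}=2^{L_j}$ and $L_j\ge2^j$ for $s\le j\le r$.

Suppose that $Q\le c\,nkL_s^{1/s}$, where $c=\gamma^2/(64a)$ and $a=\log_2(1/\rho)$. Take $m=n$ for (i) and $m=\lceil n/\sqrt{L_2}\rceil$ for (ii). In both cases $m\ge k^2$ and $B\le4cL_s/\gamma$.

Let $u_j=at_j$, with $t_j$ as in Lemma 1(b). In case (i), $B_1=B$, so $u_1\le L_1/2$. In case (ii), $B_1\le8c/\gamma$, so $u_1\le1$ and $u_2\le8aB/\gamma\le L_2/2$. If $u_j\le L_j/2$ for some $s\le j<r$, then
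$$u_{j+1}=\frac{aB}{\gamma}\,2^{j+1}2^{u_j}\le2L_j^2\,2^{L_j/2}\le L_{j+1}/2.$$
Thus $\rho^{-t_r}=2^{u_r}\le\sqrt k$. Lemma 1(b) bounds the success probability by $\gamma+\sqrt k/K<2\gamma$, a contradiction. □

### 3.3 Arbitrary factors

**Theorem 4** *Let $\alpha\ge1$ be arbitrary. For $k\ge4$ and $n\ge8k$, an $\alpha$-approximation needs $\Omega(n^2)$ queries in one round and $\Omega(n^{4/3}k^{2/3})$ queries in two rounds. For large $k$ and $n\ge k^3$, it needs $\Omega(nk)$ queries in any number of rounds.*

**Proof:** Partition $P$ into classes, with distance $1/(2\alpha n^2)$ inside a class and $1$ between classes. If there are exactly $k$ classes, an $\alpha$-approximation must recover them.

Let $h=\lfloor(n/k)^{2/3}\rfloor\ge4$. Draw a random *base partition* with $k-3$ small classes of size $h$ and one class containing the rest. Remove a uniformly random triple from the union of the small classes. Split it into two new classes in one of the three possible ways, at random.

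Fix a deterministic algorithm with $Q$ queries. Unless it queries a pair inside the triple, its output is correct for at most one of the three splits. In the first round it queries such a pair with probability $O(Q/n^2)$. This proves the one-round bound.

Except with probability $O(Qh/n^2)$, the first round also contains no pair joining a point of the triple to its own base class. In that case the answers are those of the base partition. The second-round queries that follow these answers depend only on the base partition. They therefore contain a pair of the triple with probability $O(Q/(kh)^2)$. Both probabilities are $O(Q/(n^{4/3}k^{2/3}))$, which proves the two-round bound.

For the last claim, let the classes be given by independent uniform labels from $[k]$. With probability at least $1/2$, all classes have at least two points and the algorithm recovers them, so that every guess is correct. The reduction in Theorem 3 and Lemma 1(a), with $K=k$ and $\rho=0$, give $Q=\Omega(nk)$. □

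## 4 A coarse picture of the metric

Both algorithms begin with the following procedure, which has a parameter $\beta\in(0,1]$.

**CoarsePicture$(\beta)$**

1. Put each point into $R$ independently with probability $\beta$. Give up if $|R|>100\beta n$.
2. Set $\lambda=\Psi(R)/k$. Let $S\subseteq R$ be a smallest nonempty set minimizing $\sum_{p\in R}\sqrt{d(p,S)}+\lambda|S|$. If $R$ is empty, take $\lambda=0$ and any single point as $S$.
3. Set $u_p=\sqrt{d(p,S)}$ and $z=\lceil120k/\beta\rceil$. If $z\ge n$, set $F=P$ and $w=0$. Otherwise let $F$ consist of the $z$ points with the largest $u_p$, let $\tau=\min_{p\in F}u_p$, and set $w_p=\min\{u_p,\tau\}$.
4. Set $U(p,q)=d(p,q)$ if $p=q$ or $p,q\in F$. Otherwise set $U(p,q)=\min_{a\in S}(d(p,a)+d(a,q))$.

Comparison with a set attaining $\Psi(R)$ shows that $|S|\le2k$. If $p$ and $q$ are not both in $F$, then $\min\{u_p,u_q\}=\min\{w_p,w_q\}$. So for all pairs,
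$$d(p,q)\le U(p,q)\le d(p,q)+2\min\{w_p,w_q\}^2.\tag{3}$$

We schedule the queries in one of two ways.

- *Three rounds.* With $\beta=\sqrt{k/n}$, query $R\times R$, then $P\times S$, then $F\times F$. This takes $O(nk)$ queries.
- *Two rounds.* With $\beta=(k/n)^{2/3}$, query $P\times R$ (or $P\times S$ if $R$ is empty), then $F\times F$. This takes $O(n^{4/3}k^{2/3})$ queries.

We call the round that queries $F\times F$ the *closing round*. The sets $S,F$ and the weights $w$ are known before it starts. Put $W=w(P)$.

**Lemma 5** *With probability at least $0.9$, the procedure does not give up and*
$$\sum_iw(C_i^*)^2=O(\mathit{Opt}),\qquad\text{and hence}\qquad W^2=O(k\,\mathit{Opt}).\tag{4}$$

**Proof:** The procedure gives up with probability at most $0.01$. Assume $z<n$, since otherwise $w=0$. Let $n_i=|C_i^*|$ and $R_i=R\cap C_i^*$. Call $i$ *good* if $\beta n_i\ge1$ and $|R_i|\ge\beta n_i/2$, and *bad* otherwise.

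A Chernoff bound and the inequality $x^2e^{-x/8}\le35$ give $\mathbf E\sum_{i\text{ bad}}n_i^2\le35k/\beta^2$. So with probability at least $0.99$,
$$\sum_{i\text{ bad}}n_i^2\le3500k/\beta^2,\qquad\text{and hence}\qquad\sum_{i\text{ bad}}n_i\le z/2.\tag{5}$$

Let $c_i$ be a center of $C_i^*$, and put $Y_i=\sum_{p\in R_i}\sqrt{d(p,c_i)}$. Suppose that $i$ is good, and let $v\in R_i$ be nearest to $c_i$. Adding $v$ to $S$ cannot improve the objective in step 2, so
$$u(R_i)\le\sum_{p\in R_i}\sqrt{d(p,v)}+\lambda\le\sqrt2\,Y_i+\lambda.$$
Since $\sqrt d$ is a metric, $|R_i|u_{c_i}\le u(R_i)+Y_i\le3Y_i+\lambda$. With (1) we get
$$u(C_i^*)\le\sqrt{\mathit{cost}(C_i^*)}+n_iu_{c_i}\le\sqrt{\mathit{cost}(C_i^*)}+(6Y_i+2\lambda)/\beta.$$

When $\beta n_i\ge1$, (1) gives $\mathbf EY_i^2\le(\beta^2+\beta/n_i)\,\mathit{cost}(C_i^*)\le2\beta^2\mathit{cost}(C_i^*)$. By (2), $\mathbf E\lambda^2\le\beta^2\mathit{Opt}/k$. Thus $\sum_{i\text{ good}}u(C_i^*)^2=O(\mathit{Opt})$ with probability at least $0.99$.

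By (5), at least half of $F$ lies in good clusters. Hence $\tau z/2\le\sum_{i\text{ good}}u(C_i^*)=O(\sqrt{k\,\mathit{Opt}})$, and
$$\sum_{i\text{ bad}}w(C_i^*)^2\le\tau^2\cdot3500k/\beta^2=O(\mathit{Opt}).\qquad\square$$

From now on we fix an outcome satisfying (4), and $\epsilon>0$ is a small constant. We assume $W>0$, since otherwise $U=d$ and the metric is known.

## 5 Factor 2 + ε in three rounds

**Theorem 6** *For every fixed $\epsilon>0$ and all $n\ge k$, there is a $(2+\epsilon)$-approximation with three rounds and $O(nk)$ queries. There is also one with two rounds and $O(n^{4/3}k^{2/3})$ queries.*

**Proof:** Draw $h=\lceil k\epsilon^{-3/2}\rceil$ points independently with probabilities $w_p/W$. In the closing round, query their distances to all of $P$. Let $U'$ be $U$ with these entries replaced by the true distances. Output a clustering which, together with some points $c_1,\dots,c_k$, minimizes
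$$\sum_i|C_i|\sum_{p\in C_i}U'(p,c_i).$$
Its cost is at most twice this minimum.

To bound the minimum, define the *kernel* of a nonempty $C_i^*$ as
$$K_i=\Big\{c\in C_i^*:\ |C_i^*|\sum_{p\in C_i^*}d(p,c)\le(1+\epsilon)\,\mathit{cost}(C_i^*)\Big\}.$$
Markov's inequality gives $|K_i|\ge\epsilon|C_i^*|/2$. If a point of $K_i$ was drawn, take it as $c_i$. Then $C_i^*$ contributes at most $(1+\epsilon)\mathit{cost}(C_i^*)$.

Otherwise take the point of $K_i$ of least weight. By (3), this contributes at most $2|C_i^*|^2w_{c_i}^2\le8w(K_i)^2/\epsilon^2$ more. This case has probability at most $e^{-hw(K_i)/W}$. Since $x^2e^{-x}\le1$, the expected extra contribution of all clusters is at most $8kW^2/(\epsilon h)^2=O(\epsilon)\mathit{Opt}$.

So the minimum is at most $(1+O(\epsilon))\mathit{Opt}$ with probability at least $0.9$. Rescaling $\epsilon$ finishes the proof. □

In the language of [6], the shortest-path metric of the queried pairs is a $(2+\epsilon)$-preserving embedding for min-sum $k$-clustering.

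## 6 Factor 1 + ε

Let $k\ge4$. We assume $\log^{(r)}k\ge2$. For larger $r$, use the largest value satisfying this condition, which changes the query bound only by a constant factor.

### 6.1 Types and truncated distances

To *round with floor $\omega$* means to round up to the nearest number $2^j\omega$ with integer $j\ge0$. Round all weights with floor $W/(nk)$, and keep the notation $w,W$ for the new weights and their sum. Properties (3) and (4) remain true. The weights are constant on $F$ and are largest there.

Let $S'\subseteq F$ attain $\Psi(F)$. We give each point an *anchor* and a *radius*.

- For $p\notin F$, the anchor is a nearest point of $S$, and the radius is $w_p^2$.
- For $p\in F$, the anchor is a nearest point of $S\cup S'$. The radius is $v_p^2$, where $v_p$ is $\sqrt{d(p,S\cup S')}$ rounded with floor $(W+\Psi(F))/n$.

Partition $F$ and $P\setminus F$ separately into *types* according to anchor and radius. There are $t=O(k\log n)$ types, and $w$ is constant on each. The types outside $F$ are known before the closing round, and the others after it. Let $N_p$ be the size of the type of $p$.

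The square roots of the radii of all points sum to at most $T=3(W+\Psi(F))$. Let $G$ be $T^2$ plus the least cost of a clustering under $U$. This number is known after the closing round. By (2), (3) and (4),
$$\mathit{Opt}\le G=O(k\,\mathit{Opt}).$$

**Lemma 7** *Let $V,V'$ be types, possibly equal. For $p,p'\in V$ and $q,q'\in V'$,*
$$d(p',q')\le33\,d(p,q)+\frac{12G}{|V||V'|}.$$

**Proof:** Let the radii of $V,V'$ be $\sigma,\sigma'$, with $\sigma\ge\sigma'$ by symmetry. Then $d(p',q')\le d(p,q)+4\sigma$. We have $|V||V'|\sigma\le3T^2$ in each of three cases.

- If $\sqrt\sigma$ is the floor used for $V$, this follows from $n\sqrt\sigma\le T$.
- If $\sigma\le8\sigma'$, it follows from $|V|\sqrt\sigma\le T$ and $|V'|\sqrt{\sigma'}\le T$.
- If $V\cap F=\emptyset$ and $V'\subseteq F$, it follows from $\sigma\le w_pw_q$.

In every other case, the anchor of $V'$ was a candidate anchor for $p$, and so is at distance at least $\sigma/4$ from $p$. Hence $d(p,q)\ge\sigma/4-\sigma'\ge\sigma/8$. □

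Set $\zeta=\epsilon/(k^3t^2)$ and $H=100G/\zeta^2$. Define *truncated* distances by
$$\bar d(p,q)=\min\Big\{d(p,q),\frac H{N_pN_q}\Big\},\qquad \bar U(p,q)=\min\Big\{U(p,q),\frac H{N_pN_q}\Big\}.$$
By (3), and because $N_pw_p\le W\le\sqrt H$,
$$0\le\bar U(p,q)-\bar d(p,q)\le2w_pw_q,\qquad \max\{\bar d(p,q),\,w_pw_q\}\le\frac H{N_pN_q}.\tag{6}$$

**Lemma 8** *A clustering of truncated cost $\bar c\le2G$ can be changed, without queries, into one of true cost at most $\bar c+O(\epsilon)\mathit{Opt}$.*

**Proof:** For each type $V$, let $V_i$ be its part in cluster $i$. Call $V_i$ *thin* if $|V_i|<\zeta|V|$. Move all thin parts of $V$ into the cluster of its largest part. If that part is $V_i$, the number of moved points is at most $k\zeta|V|\le k^2\zeta|V_i|\le|V_i|$.

Let $V_i,V_i'$ be parts of the same cluster that are not thin. Some pair in $V_i\times V_i'$ has truncated distance at most $2G/(|V_i||V_i'|)$. This is less than $H/(|V||V'|)$, so that pair is not truncated. By Lemma 7, all distances in $V\times V'$ are at most
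$$\frac{78G}{|V_i||V_i'|}\le\frac H{|V||V'|}.$$
So the pairs of unmoved points have true cost at most $\bar c$.

The points moved into $V_i$ share their cluster with at most $2|V_i'|$ points of $V'$, and with none if $V_i'$ is thin. These pairs cost at most $156k^2\zeta G$. Summing over all pairs of types and both orders gives $312\epsilon G/k=O(\epsilon)\mathit{Opt}$. □

### 6.2 The algorithm

A *fractional clustering* is an array $x\in\mathbb R_{\ge0}^{P\times[k]}$. Its *marginal* is $|x|_p=\sum_ix_{p,i}$, and we write $w(x_i)=\sum_pw_px_{p,i}$. Define
$$\langle x,y\rangle=\sum_i\sum_{p,q}x_{p,i}\,y_{q,i}\,\bar d(p,q),\qquad[x,y]=\sum_iw(x_i)\,w(y_i).$$
Call $x$ *normalized* if $\sum_{p\in V}|x|_p=|V|$ for every type $V$. For normalized $x$ and $y$, both forms are at most $Ht^2$ by (6), and $\sum_iw(x_i)=W$.

A *sample* is a random vector $\xi\in\mathbb R^P$. It equals $1$ on $F$. In each type $V$ outside $F$, it equals $|V|$ at one uniformly random point and $0$ elsewhere, independently for different types. Thus $\mathbf E\xi_p=1$.

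Set
$$\delta=\frac{\epsilon^3}{k^{13}\log^6n},\qquad J=\lceil\delta^{-4}\ln^2(2nk)\rceil .$$
Since $Ht^2=O(k^7t^6/\epsilon^2)\mathit{Opt}$, we have
$$\delta Ht^2=O(\epsilon)\mathit{Opt}.\tag{7}$$

Let $\xi^0$ be the average of $J$ independent samples, and let $\xi^1,\dots,\xi^J$ be further independent samples. In the closing round, query all pairs in the union of their supports. This takes $O(|F|^2+t^2J^2)$ queries.

After that round, compute a fractional clustering $y$ with marginal $\xi^0$ that minimizes $\langle y,y\rangle+8\epsilon[y,y]$. We replace $y$ gradually, in $J$ *phases*. Start with $X^0=0$ and $Z^0=y$. In phase $j$, the *price* of label $i$ for point $p$ is
$$\theta^j_{p,i}=\sum_qZ^{j-1}_{q,i}\,\bar d(p,q)+\epsilon\,w_p\,w(X_i^{j-1}).$$
Section 6.3 gives an $r$-round randomized procedure Choose$(p,j)$ that selects a label of low price. Let $x^j_{p,i}$ be the probability that it returns $i$. Set
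$$\hat x^j_{p,i}=\xi^j_p\,x^j_{p,i},\qquad X^j=X^{j-1}+\hat x^j/J,\qquad Z^j=X^j+(1-j/J)\,y.$$
The arrays $y$, $x^j$, $\hat x^j$ and $Z^j$ are all normalized.

Choose$(p,j)$ queries only distances from $p$ to the support of $Z^{j-1}$. So all of $\hat x^j$, $X^j$ and $Z^j$ can be computed from the answers of the closing round.

Finally, each point $p\in P$ independently picks a uniform $j\in[J]$ and takes the label returned by Choose$(p,j)$. The algorithm applies the change from Lemma 8 to this clustering and outputs the result.

### 6.3 Choosing a label

**Lemma 9** *Choose$(p,j)$ can be implemented with $r$ rounds and $O_\epsilon(k\log^{(r)}k)$ queries so that, with $Z=Z^{j-1}$,*
$$\sum_ix^j_{p,i}\,\theta^j_{p,i}\le\min_i\big(\theta^j_{p,i}+\epsilon\,w_p\,w(Z_i)\big)+\epsilon\,w_pW/k.$$
*Its first-round queries depend only on $p$, $w$, the marginal $|Z|$ and its own random bits.*

**Proof:** Write $\theta_i=\theta^j_{p,i}$, and let $\kappa_i$ be the known number obtained by replacing $\bar d$ with $\bar U$ in its definition. Put
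$$b_i=2w_p\big(w(Z_i)+W/k\big),\qquad e(q)=\frac{\bar U(p,q)-\bar d(p,q)}{2w_pw_q}\in[0,1].$$
One query reveals $e(q)$. We have
$$\theta_i=\kappa_i-2w_p\sum_qZ_{q,i}w_q\,e(q),\qquad\text{so}\qquad\theta_i\le\kappa_i\le\theta_i+b_i.$$

*Estimates.* To estimate one price, draw $m$ points with probabilities $Z_{q,i}w_q/w(Z_i)$. Subtract $2w_pw(Z_i)$ times the average of $e(q)$ from $\kappa_i$. If $w(Z_i)=0$, the price is already known.

In the first round we instead estimate all prices at once. Draw $km$ points with probabilities $|Z|_qw_q/W$. Subtract $2w_pW$ times the average of $e(q)Z_{q,i}/|Z|_q$ from $\kappa_i$. The averaged variable lies in $[0,1]$ and has mean at most $w(Z_i)/W$.

Both estimates $\tilde\theta_i$ are unbiased and are always at least $\theta_i-2w_pW$. For $\eta\le1$, Chernoff bounds give in both cases
$$\mathbf{Pr}\big[|\tilde\theta_i-\theta_i|>\eta b_i\big]\le2e^{-\eta^2m/3}.$$

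*Elimination.* Let $\gamma=\epsilon/10$, $\eta_s=\gamma2^{-s}$ and $L_s=\log^{(r+1-s)}k$. Round $s$ starts with $k_s$ labels, where $k_1=k$ and $k_s=\lceil k/L_s^4\rceil$ for $s\ge2$. It estimates their prices afresh, with
$$m_s=\big\lceil3\eta_s^{-2}\ln(2L_{s+1}^4/\eta_s)\big\rceil .$$
Each label receives the *score* $\tilde\theta_i+3\eta_sb_i$. For $s<r$, the $k_{s+1}$ labels of lowest score survive. After round $r$, return the label of lowest score if that score is at most $\min_{i\in[k]}\kappa_i$. Otherwise return a label minimizing $\kappa_i$.

The first round uses $O_\epsilon(kL_1)$ queries. Since $L_s\ge2^s$, we have $m_s=O_\epsilon(L_s^3)$. So the later rounds use $O_\epsilon\big(\sum_{s\le r}(k/L_s+L_s^3)\big)=O_\epsilon(k)$ queries.

*Quality.* Call a label *accurate* in round $s$ if $|\tilde\theta_i-\theta_i|\le\eta_sb_i$. A given label is inaccurate with probability at most $\eta_s/L_{s+1}^4$. Put $\phi_s(i)=\theta_i+4\eta_sb_i$. The score of an accurate label lies between $\phi_{s+1}(i)$ and $\phi_s(i)$.

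Say that round $s<r$ *succeeds* if the current minimizer of $\phi_s$ is accurate and fewer than $k_{s+1}$ labels are inaccurate. By Markov's inequality, it fails with probability at most $2\eta_s$. If it succeeds, then either this minimizer survives, or an accurate label of no greater score does. In both cases the minimum of $\phi_{s+1}$ over the survivors is at most the previous minimum of $\phi_s$.

Round $r$ *succeeds* if all its labels are accurate. It fails with probability at most $\gamma/k^3$. If it succeeds, the returned price is at most the lowest score and at most $\min_i\kappa_i$.

Fix any label $i\in[k]$. The returned price is at most

- $\phi_1(i)=\theta_i+2\gamma b_i$, if all rounds succeed;
- $\kappa_i\le\theta_i+b_i$, if round $r$ succeeds;
- $\kappa_i+2w_pW\le\theta_i+(k+1)b_i$, always.

Its expectation is therefore at most $\theta_i+5\gamma b_i$, as claimed. □

### 6.4 The cost of the extended solution

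The solution $y$ is fitted to $\xi^0$, so we need a sampling bound that holds for all solutions at once. Put $g(p,q)=\bar d(p,q)+2\epsilon w_pw_q$ and
$$M_p(Z)=\min_i\sum_qZ_{q,i}\,g(p,q),\qquad D=\sup_{Z\text{ normalized}}\ \sum_p(1-\xi_p^0)\,M_p(Z).$$

**Lemma 10** $\mathbf ED\le O(\delta Ht^2)$.

**Proof:** We use Maurey's empirical method. For normalized $Z$, the numbers $Z_{q,i}/(tN_q)$ form a probability distribution on $P\times[k]$. By (6), each of the $nk$ quantities $N_p\sum_qZ_{q,i}g(p,q)$ is the mean, under this distribution, of a function with values in $[0,3Ht]$.

By Hoeffding's inequality, some sequence of $\ell=\lceil\delta^{-2}\ln(2nk)\rceil$ draws approximates all these means within $3\delta Ht$. So there is a fixed family of at most $(nk)^\ell$ vectors $f\in[0,3Ht]^P$ such that every vector $(N_pM_p(Z))_{p\in P}$ is within $3\delta Ht$ of one of them in every coordinate. As $\sum_p(1+\xi_p^0)/N_p=2t$,
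$$D\le6\delta Ht^2+\max_f\sum_p(1-\xi_p^0)f_p/N_p .$$

For fixed $f$, the sum $\sum_p\xi_p^0f_p/N_p$ is an average of $J$ independent variables in $[0,3Ht^2]$, with mean $\sum_pf_p/N_p$. The expected maximum is therefore $O\big(Ht^2\sqrt{\ell\ln(nk)/J}\big)=O(\delta Ht^2)$. □

**Lemma 11** *The labels chosen by the points have expected truncated cost at most $(1+O(\epsilon))\mathit{Opt}$.*

**Proof:** We bound in turn the value of $y$, of $X=X^J$, and of the chosen labels.

*The value of $y$.* Let $y^*_{p,i}=\xi_p^0$ for $p\in C_i^*$, and $0$ otherwise. Since $\mathbf E\,\xi_p^0\xi_q^0\le1$ for $p\ne q$, we have $\mathbf E\langle y^*,y^*\rangle\le\mathit{Opt}$. The variables $w(y_i^*)$ have means $w(C_i^*)$ and total variance at most $W^2/J$. By (4) and the choice of $y$,
$$\mathbf E\big(\langle y,y\rangle+8\epsilon[y,y]\big)\le(1+O(\epsilon))\mathit{Opt}.\tag{8}$$

*The value of $X$.* Let $\Phi_j=\langle Z^j,Z^j\rangle+\epsilon[X^j,X^j]$. Expanding with $Z^j-Z^{j-1}=(\hat x^j-y)/J$ gives
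$$\Phi_j-\Phi_{j-1}\le\frac2J\Big(\sum_{p,i}\hat x^j_{p,i}\,\theta^j_{p,i}-\langle y,Z^{j-1}\rangle\Big)+\frac{3Ht^2}{J^2}.$$
The arrays $\theta^j$ and $x^j$ are determined by $\xi^0,\dots,\xi^{j-1}$. Conditioned on these samples, $\hat x^j$ has mean $x^j$. Using Lemma 9 and $X^{j-1}\le Z^{j-1}$, and then the fact that $y$ has marginal $\xi^0$, we get
$$\begin{aligned}\sum_{p,i}x^j_{p,i}\,\theta^j_{p,i}&\le\sum_pM_p(Z^{j-1})+\epsilon W^2/k\\&\le\langle y,Z^{j-1}\rangle+2\epsilon[y,Z^{j-1}]+D+\epsilon W^2/k.\end{aligned}$$

Now $Z^{j-1}\le X+y$ entrywise, and $[X-2y,X-2y]\ge0$. Hence $4[y,Z^{j-1}]\le8[y,y]+[X,X]$. Take expectations and sum over $j$. The term $\epsilon[X,X]$ cancels against the same term in $\Phi_J$, which leaves
$$\mathbf E\langle X,X\rangle\le\mathbf E\big(\langle y,y\rangle+8\epsilon[y,y]\big)+2\,\mathbf ED+\frac{2\epsilon W^2}k+\frac{3Ht^2}J.$$
By (4), (7), (8) and Lemma 10, this is at most $(1+O(\epsilon))\mathit{Opt}$.

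*The chosen labels.* Given the samples, the labels are independent, with distribution $\bar x=\frac1J\sum_jx^j$. As $\bar d(p,p)=0$, their expected truncated cost is $\langle\bar x,\bar x\rangle$. Since $\bar x$ and $X$ are normalized,
$$\langle\bar x,\bar x\rangle-\langle X,X\rangle=\langle\bar x+X,\bar x-X\rangle\le2t\max_{p,i}\Big|N_p\sum_q(\bar x-X)_{q,i}\,\bar d(p,q)\Big|.$$
Each quantity inside the absolute value is an average of $J$ martingale differences bounded by $Ht$. By Azuma's inequality, the right side has expectation $O\big(Ht^2\sqrt{\ln(2nk)/J}\big)$, which is $O(\epsilon)\mathit{Opt}$ by (7). □

### 6.5 Counting rounds and queries

**Theorem 12** *There is an absolute constant $c$ such that, for every fixed $\epsilon>0$ and all $k\ge4$, $n\ge k^c$ and $r\ge1$, a $(1+\epsilon)$-approximation can be found*

*(i) with $r+2$ rounds and $O(nk\log^{(r)}k)$ queries;*

*(ii) with two rounds and $O(n^{4/3}k^{2/3})$ queries;*

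*(iii) with $r$ rounds and $O(nk\log^{(r)}k)$ queries, if all distances between distinct points lie in $[1,\Delta]$ for a given constant $\Delta$.*

*The hidden constants depend only on $\epsilon$ and, in (iii), on $\Delta$.*

**Proof:** By Lemma 8, every clustering has truncated cost at least $(1-O(\epsilon))\mathit{Opt}$. Apply Markov's inequality to the excess over this bound. By Lemma 11, the chosen labels have truncated cost at most $(1+O(\epsilon))\mathit{Opt}\le2G$ with probability at least $0.9$. By Lemma 8, the output then has true cost at most $(1+O(\epsilon))\mathit{Opt}$. Including Lemma 5, the success probability is at least $0.8$. Rescale $\epsilon$.

The marginals $|Z^{j-1}|$ depend only on the samples, and the samples can be drawn before the closing round. So, by Lemma 9, the first round of every call to Choose can take place in the closing round. The calls add $r-1$ rounds and $O(nk\log^{(r)}k)$ queries.

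The term $t^2J^2$ is polynomial in $k$ and $\log n$, so it is $O(n)$ when $c$ is large enough. The three-round schedule of Section 4 now gives (i). The two-round schedule with $r=1$ gives (ii).

For (iii), omit CoarsePicture and make the closing round the first round. Take $F=\emptyset$, the single type $P$, $w_p=\sqrt\Delta$, $H=\Delta n^2$, and $U(p,q)=\Delta$ for $p\ne q$. Then $\bar d=d$, (6) holds, and Lemma 8 is not needed. Moreover,
$$\mathit{Opt}\ge\sum_i|C_i^*|^2-n\ge\frac12\sum_i|C_i^*|^2\ge\frac{n^2}{2k}.$$
This gives (4) and (7), with constants depending on $\Delta$. Lemmas 9–11 therefore apply unchanged. □

Taking $r=\log^*k$ in (i) gives $O(nk)$ queries in $\log^*k+2$ rounds. By Theorem 3, for factors below $2$ this number of rounds is optimal up to an additive constant.
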